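# Managing Multichannel ALOHA Networks Through Transmission Probabilities: The Price of Selfish Channel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multichannel ALOHA network with $N$ users and $K$ channels, where $N\ge K\ge3$. A manager who knows the collision-free utilities sets the transmission probabilities, and each user then selects one channel selfishly. We ask how much is lost, in the worst case over the utilities, relative to the Nash bargaining solution. First, we show that under optimal probabilities the geometric mean rate at the best pure Nash equilibrium falls short by a factor $\Theta((K/\log K)^{1/e})$. If $N\ge K\log K$, the manager can guarantee this order at every pure equilibrium. Popular channels must be overloaded on purpose: if every channel has to be idle with probability at least $e^{-1}K^{-s}$, where $0\le s\le1$, the exponent of $K$ is exactly $e^{-s}$. Next, we show that the best common transmission probability loses a factor $\Theta(K/\log^2K)$. Finally, we require a guarantee for each user separately. In the worst case over $N$ and the utilities, the largest fraction of a feasible rate vector that some equilibrium can sustain is $(1+o(1))\log^2K/(2K)$ as $K\to\infty$.

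***Index Terms:*** Multichannel ALOHA, Nash bargaining solution, Nash equilibrium, proportional fairness, price of stability, money burning.

## I. Introduction

In a multichannel ALOHA network, a user's rate depends on which channel it uses and on how often it transmits. Cohen and Leshem [1] studied these two decisions from two points of view. In the non-cooperative setting, the transmission probabilities are prescribed, each user picks its best channel, and best-response dynamics converge to a Nash equilibrium point (NEP). In the cooperative setting, the target is the Nash bargaining solution (NBS), which maximizes the sum log rate and leaves each crowded channel idle with probability close to $e^{-1}$. Their algorithms reconcile the two settings as $N\to\infty$ when the users are independent and the channels are statistically identical.

For other utilities the two settings conflict. Suppose that a large number of users all find channel 1 twice as good as channel 2. The NBS places about two thirds of them on channel 1, and both channels are idle with probability about $e^{-1}$. A user of channel 2 then nearly doubles its rate by switching. In this paper we ask how close to the NBS a manager can bring the network by setting the transmission probabilities, when the users remain free to choose their channels.

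The channel selection game was studied for a common transmission probability in [2] and for individual probabilities in [1]. Its potential function comes from congestion games with player-specific constants [3]. The choice of the probabilities is treated in [1, Sec. IV-B] for statistically identical channels and users who ignore the load. In [4], proportional fairness is reached for arbitrary utilities and interference graphs, with users who follow a cooperative utility. Modified utilities are also used in [5] to avoid poor equilibria over interference channels. Here, by contrast, the final channel selection must be stable with respect to the users' own rates. The price of anarchy of channel selection under a given sharing rule is computed in [6], whereas our manager optimizes the sharing. Equilibria under rate demands on a single collision channel are characterized in [7]. We know of no earlier bound on the gap between the NBS and the equilibria under optimized probabilities for general utilities.

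A manager who cannot charge for a channel can still make it unattractive by allowing more collisions on it. This acts as a price whose proceeds are destroyed. Such prices have been studied in selfish routing [8] and in money-burning mechanisms [9]–[11], where the loss in the sum of utilities is logarithmic. We borrow two ideas from [9]–[11]. One is to try logarithmically many price scales and compare adjacent ones. The other is to build a hard instance on which all prices perform equally. In our model prices act multiplicatively on rates, and the answer is a power of $K$ with an irrational exponent.

First, we determine the worst-case loss in geometric mean rate at the best NEP, up to absolute constants, for all $N\ge K\ge3$ and every ceiling $\Lambda\ge1$ on the channel load. It is $\Theta(K)$ if idle probabilities must be at least $e^{-1}$, and it decreases to $\Theta((K/\log K)^{1/e})$ as the ceiling is lifted. The upper bound comes from a simple change to the $e^{-1}$ rule of [1], in which the idle probability of a crowded channel decreases as a power of its number of users. For $N\ge K\log K$, the resulting rate guarantee holds at every NEP.

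Next, we show that individual probabilities are essential, since the best common probability has worst-case loss $\Theta(K/\log^2K)$. Finally, we consider individual rate demands. There the loss at the best NEP, in the worst case over $N$ and the utilities, is $(2+o(1))K/\log^2K$.

Section II presents the model, and Section III states the main theorem. Sections IV and V prove its upper and lower bounds. Section VI treats a common probability, and Section VII treats rate demands.

## II. Network Model

We use the model of [1]. There are $N$ backlogged users and $K$ collision channels, with $N\ge K\ge3$. Logarithms are natural, $\log^+x=\log\max\{x,1\}$, and
$$T\triangleq\log K.$$
Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The collision-free utility of user $n$ on channel $k$ is $u_n(k)\ge0$, and each user has at least one positive utility. We write $\mathbf U$ for the utility matrix and $a_n(k)=\log u_n(k)$.

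An *operating point* $(\mathbf P,\sigma)$ gives each user a transmission probability $P_n\in(0,1)$ and a channel $\sigma_n$. Let $N_\sigma(k)$ be the number of users on channel $k$. The *weight* of a user and the *load* of a channel are
$$w_n=\log\frac1{1-P_n},\qquad L(k)=\sum_{n:\sigma_n=k}w_n .$$
Channel $k$ is idle with probability $b(k)=e^{-L(k)}$. A user on channel $k$ has rate
$$R_n=P_nu_n(k)e^{-(L(k)-w_n)}=(e^{w_n}-1)u_n(k)e^{-L(k)}\ \ge\ w_nu_n(k)e^{-L(k)}.\tag{1}$$

**Definition 1.** An assignment $\sigma$ is a NEP for $\mathbf P$ if no user gains by switching channels, that is,
$$a_n(\sigma_n)-L(\sigma_n)+w_n\ \ge\ a_n(l)-L(l)\qquad\text{for all }n\text{ and all }l\ne\sigma_n .\tag{2}$$

For every $\mathbf P$, sequential best-response dynamics reach a NEP in finite time [1, Cor. 1]. We measure an operating point by its mean log rate
$$S(\mathbf P,\sigma)=\frac1N\sum_n\log R_n ,$$
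so $e^S$ is the geometric mean rate. As in [1], the disagreement rates are zero. The value of the NBS is therefore $S^*=\sup S(\mathbf P,\sigma)$, taken over all operating points. Put
$$A(\sigma)=\frac1N\sum_na_n(\sigma_n),\qquad F(\sigma)=A(\sigma)-\frac1N\sum_kN_\sigma(k)\log N_\sigma(k),$$
with $0\log0=0$, and let $\sigma^*$ maximize $F$. The following is a consequence of the equal share result [1, Thm. 2].

**Lemma 1.** If $m$ users share channel $k$, their log rates sum to at most $\sum_{n:\sigma_n=k}a_n(k)-m\log m$. Moreover, $F(\sigma^*)-1\le S^*\le F(\sigma^*)$.

*Proof.* The log rates sum to $\sum_{n:\sigma_n=k}[a_n(k)+\log(P_n(1-P_n)^{m-1})]$. The supremum of $P(1-P)^{m-1}$ is its value at $P=1/m$, which lies in $[1/(em),1/m]$. ∎

## III. The Probability Management Problem

### A. Formulation and Main Result

The manager chooses $\mathbf P$, and the channel assignment must be a NEP for it. Heavily loaded channels waste energy, so we also allow a ceiling $\Lambda$ on the loads. The target $b(k)=e^{-1}$ of [1] corresponds to load $1$.

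**Definition 2.** For $\Lambda\in[1,\infty]$, the *price of selfish channel selection* is
$$\rho(N,K,\Lambda)=\sup_{\mathbf U}\ \inf\Big\{e^{S^*-S(\mathbf P,\sigma)}:\ \sigma\text{ is a NEP for }\mathbf P,\ \max_kL(k)\le\Lambda\Big\}.$$

**Theorem 1.** *Let $N\ge K\ge3$, $\Lambda\in[1,\infty]$ and $s=\min\{1,(\Lambda-1)/T\}$. Then*
$$\rho(N,K,\Lambda)=\Theta\left(\Big(\frac{K}{(\log K)^{s}}\Big)^{\exp(-s)}\right).$$
*In particular, $\rho(N,K,1)=\Theta(K)$ and $\rho(N,K,\infty)=\Theta\big((K/\log K)^{1/e}\big)$.*

Thus every increase of $s$ in $[0,1]$ improves the exponent, and loads above $1+\log K$ give no further improvement in order. The proof is completed at the end of Section V.

### B. A Recursion

One sequence governs both bounds. Let $J_0=\lfloor T\rfloor+1$, so that $2\le J_0\le N$. For $1\le j\le J_0$ put $d_j=T-\log j>0$, and define
$$y_1=T,\qquad y_j=\frac{y_{j-1}}{1+1/d_j}\quad(j\ge2),\qquad h_j=\frac{y_j}{d_j}.$$
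Then $h_1=1$ and $h_j=y_{j-1}-y_j$ for $j\ge2$. Hence
$$\sum_{i\le j}h_i=1+T-y_j.\tag{3}$$
With $s$ as in Theorem 1, we set $J=\min\{\lfloor\Lambda\rfloor,J_0\}=\lfloor sT\rfloor+1$.

**Lemma 2.** The sequence $h_j$ is positive and nonincreasing, and $y_J=e^{-s}(T-s\log T)+O(1)$.

*Proof.* We have $h_j/h_{j-1}=d_{j-1}/(d_j+1)\le1$. Uniformly in $2\le i\le J_0$,
$$\log(1+1/d_i)=\frac1T+\frac{\log i}{T^2}+O(T^{-2}).$$
Also $\log J!=J\log J+O(J)=J\log T+O(T)$, because $x\log x$ is bounded for $x=J/T\in(0,2]$. Summing over $2\le i\le J$ and using $J=sT+O(1)$ gives
$$\log\frac T{y_J}=s+\frac{s\log T}T+O(1/T).$$
Exponentiating proves the claim. ∎

It therefore suffices to show that $\log\rho(N,K,\Lambda)=y_J+O(1)$.

## IV. A Load-Shaping Algorithm

### A. Rationale

By Lemma 1, the NBS charges a user roughly $\log m$ for joining a channel with $m$ users. By (2), a selfish user responds only to the load. A load that grows like $\log m$ would align the two, but the added collisions destroy most of the throughput of a crowded channel. We use a load that grows like $\theta\log m$ and search over $\theta$.

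Fix a real number $M\ge N/K$. For $\theta\in[0,1]$ define the target load
$$\ell_\theta(m)=\min\{m/M,1\}+\theta\log^+(m/M).$$
This function is concave and nondecreasing, has slope at most $1/M$, and vanishes at $0$. Given an assignment, each user on a channel with $m$ users receives the weight
$$w_n=\ell_\theta(m)/m\ \le\ 1/M.\tag{4}$$
A channel with $m\ge M$ users is then idle with probability $e^{-1}(M/m)^\theta$.

Call $\sigma$ *$\theta$-stable* if
$$a_n(\sigma_n)-\ell_\theta(N_\sigma(\sigma_n)-1)\ \ge\ a_n(l)-\ell_\theta(N_\sigma(l))\qquad\text{for all }n\text{ and all }l\neq\sigma_n.\tag{5}$$
These assignments are the equilibria of an auxiliary congestion game. Its Rosenthal potential [3], [12], divided by $N$, is
$$\Psi_\theta(\sigma)=A(\sigma)-\frac1N\sum_k\sum_{i=0}^{N_\sigma(k)-1}\ell_\theta(i).$$
Every maximizer of $\Psi_\theta$ is $\theta$-stable. A maximizer is found by solving one assignment problem, in which user $n$ earns $a_n(k)-\ell_\theta(i)$ in seat $i\in\{0,\dots,N-1\}$ of channel $k$. A $\theta$-stable assignment can also be reached by best responses in the auxiliary game.

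**Lemma 3.** If $\sigma$ is $\theta$-stable, then $\sigma$ is a NEP for the weights (4), and $\Psi_\theta(\sigma)\ge\max\Psi_\theta-1/M$.

*Proof.* Under (4), $L(l)=\ell_\theta(N_\sigma(l))$ for every channel, including empty ones. For a user on a channel with $m$ users, concavity gives
$$L(\sigma_n)-w_n=\frac{m-1}m\,\ell_\theta(m)\le\ell_\theta(m-1).$$
Hence (5) implies (2).

Let $\tau$ be any assignment. By (5) and the slope bound,
$$a_n(\sigma_n)-\ell_\theta(N_\sigma(\sigma_n))\ge a_n(\tau_n)-\ell_\theta(N_\sigma(\tau_n))-1/M .$$
Averaging over $n$ gives
$$A(\sigma)-A(\tau)\ge\frac1N\sum_k\big(N_\sigma(k)-N_\tau(k)\big)\ell_\theta(N_\sigma(k))-\frac1M.$$
Monotonicity gives $(m-m')\ell_\theta(m)\ge\sum_{i<m}\ell_\theta(i)-\sum_{i<m'}\ell_\theta(i)$ for all integers $m,m'\ge0$. Thus $\Psi_\theta(\sigma)\ge\Psi_\theta(\tau)-1/M$. ∎

### B. The Algorithm and Its Performance

**Table I. Load-shaping algorithm**

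| Step | Action |
|---|---|
| 1 | For $j=1,\dots,J$, set $\theta_j=(j-1)/T$ and perform Steps 2 and 3. |
| 2 | Find a $\theta_j$-stable assignment $\sigma^j$. |
| 3 | Define $\mathbf P^j$ from $\sigma^j$ by (4), and record $S_j=S(\mathbf P^j,\sigma^j)$. |
| 4 | Output the operating point with the largest $S_j$. |

**Theorem 2.** *The output of Table I is a NEP with all loads at most $\Lambda$. Its mean log rate $\hat S$ satisfies*
$$S^*-\hat S\ \le\ y_J+6+\log(1+KM/N)+J\epsilon,$$
*where $\epsilon=0$ if each $\sigma^j$ maximizes $\Psi_{\theta_j}$, and $\epsilon=1/M$ in general.*

*Proof.* By Lemma 3, each $\sigma^j$ is a NEP for $\mathbf P^j$ and maximizes $\Psi_{\theta_j}$ to within $\epsilon$. Since $N/M\le K$, its loads are at most $1+\theta_jT=j\le\Lambda$.

Define two measures of crowding:
$$H(\sigma)=\frac1N\sum_kN_\sigma(k)\log^+\frac{N_\sigma(k)}M,\qquad D(\sigma)=\frac1N\sum_k\sum_{i=0}^{N_\sigma(k)-1}\log^+\frac iM.$$
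A channel with $m\ge1$ users contributes at most $\log m+\sum_{i=1}^{m-1}\log(m/i)\le2m$ to $N(H-D)$. Therefore
$$D\le H\le\min\{T,D+2\},\qquad A-1-\theta D\le\Psi_\theta\le A-\theta D.\tag{6}$$

First, we bound $S_j$. Consider a user on a channel with $m$ users, and let $z=\log^+(m/M)\in[0,T]$. Its weight is $(1+\theta_jz)e^{-z}/M$, and the load is at most $1+\theta_jz$. Concavity gives
$$\log(1+\theta_jz)\ge\frac zT\log(1+\theta_jT)=\frac zT\log j.$$
By (1),
$$\log R_n\ge a_n(\sigma^j_n)-\log M-1-(\theta_j+d_j/T)\,z .$$
Write $D_j=D(\sigma^j)$. Averaging over the users, and using (6) and $\theta_j+d_j/T\le2$, we obtain
$$\hat S\ge S_j\ge\Psi_{\theta_j}(\sigma^j)-d_jD_j/T-\log M-5 .$$
Equivalently,
$$Z_j\triangleq\Psi_{\theta_j}(\sigma^j)-\hat S-\log M-5\ \le\ d_jD_j/T.\tag{7}$$
In particular, $Z_1\le D_1\le T=y_1$.

Next, we compare consecutive rounds. For $j\ge2$,
$$\Psi_{\theta_j}(\sigma^j)+D_j/T=\Psi_{\theta_{j-1}}(\sigma^j)\le\Psi_{\theta_{j-1}}(\sigma^{j-1})+\epsilon.$$
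Together with (7), this gives $(1+1/d_j)Z_j\le Z_{j-1}+\epsilon$. By induction,
$$Z_J\le y_J+(J-1)\epsilon.\tag{8}$$

Finally, we compare with the NBS. For $m\ge1$ we have $\log m\ge\log M+\log^+(m/M)-\log(1+M/m)$. By Jensen's inequality, the average of $\log(1+M/N_{\sigma^*}(\sigma^*_n))$ over the users is at most $\log(1+KM/N)$. Lemma 1 and (6) now give
$$\begin{aligned}S^*&\le A(\sigma^*)-H(\sigma^*)-\log M+\log(1+KM/N)\\&\le\Psi_{\theta_J}(\sigma^*)+1-\log M+\log(1+KM/N)\\&\le Z_J+\hat S+6+\epsilon+\log(1+KM/N).\end{aligned}$$
Substituting (8) completes the proof. ∎

Taking $M=N/K$ and exact maximizers yields the following.

**Corollary 1.** $\log\rho(N,K,\Lambda)\le y_J+7$. A NEP that meets this bound is found by solving at most $1+\log K$ assignment problems.

### C. Performance at Every Equilibrium

Once the probabilities are fixed, the users may settle at a NEP other than the intended one. The next lemma limits the damage to each user.

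**Lemma 4.** Let $\sigma$ be $\theta$-stable, let $\mathbf P$ be given by (4), and let $\tau$ be any NEP for $\mathbf P$. Then, for all $k$ and $n$,
$$L_\tau(k)\le L_\sigma(k)+3+2T/M,\qquad \log R_n(\mathbf P,\tau)\ge\log R_n(\mathbf P,\sigma)-4-2T/M .$$

*Proof.* Let $\Delta(k)=L_\tau(k)-L_\sigma(k)$ and $E_k=e^{M\Delta(k)/2}$. If $\tau_n\ne\sigma_n$, adding the conditions (2) for the two NEPs gives $\Delta(\tau_n)\le\Delta(\sigma_n)+2w_n$. This inequality is trivial if $\tau_n=\sigma_n$. Since $Mw_n\le1$,
$$E_{\tau_n}-E_{\sigma_n}\le(e^{Mw_n}-1)E_{\sigma_n}\le2Mw_nE_{\sigma_n}.$$
Hence
$$\sum_k\Delta(k)E_k=\sum_nw_n(E_{\tau_n}-E_{\sigma_n})\le\sum_kE_k\cdot2M\sum_{n:\sigma_n=k}w_n^2 .$$
With $x=N_\sigma(k)/M$, the quantity $M\sum_{n:\sigma_n=k}w_n^2$ equals $x$ if $x\le1$. Otherwise it is at most $(1+\log x)^2/x\le4/e$. So the distribution $\pi_k=E_k/\sum_lE_l$ satisfies $\sum_k\pi_k\Delta(k)\le8/e<3$. Its entropy is at most $T$, and therefore
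$$\frac M2\max_k\Delta(k)\le\log\sum_kE_k=\frac M2\sum_k\pi_k\Delta(k)-\sum_k\pi_k\log\pi_k\le\frac{3M}2+T .$$
This proves the first claim.

At $\tau$, user $n$ does at least as well as it would on channel $\sigma_n$. Thus
$$\log R_n(\mathbf P,\tau)\ge\log P_n+a_n(\sigma_n)-L_\tau(\sigma_n)=\log R_n(\mathbf P,\sigma)-w_n-\Delta(\sigma_n).$$
Since $w_n\le1$, the second claim follows. ∎

**Theorem 3.** *Run Table I with $M=\max\{N/K,T\}$ and any stable assignments in Step 2, and let $\mathbf P$ be the output probabilities. Every NEP $\tau$ for $\mathbf P$ has loads at most $\Lambda+5$ and satisfies*
$$S^*-S(\mathbf P,\tau)\le y_J+14+\log(1+KM/N).$$

*Proof.* Combine Theorem 2 and Lemma 4, using $J/M\le2$ and $T/M\le1$. ∎

**Corollary 2.** Take $\Lambda=\infty$ in Theorem 3. From any initial assignment, selfish best-response dynamics end at a geometric mean rate within a factor $O((K/\log K)^{1/e})$ of the NBS if $N\ge K\log K$. For every $N\ge K$, the factor is $O(K^{1/e}(\log K)^{1-1/e})$.

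## V. A Matching Lower Bound

We construct a network with one popular channel, called the *hub*, and $K-1$ *side channels*. Raising the load of the hub sends users to the side channels and harms those who stay. We choose the utilities so that these two effects cancel at every load.

**Theorem 4.** *For all sufficiently large $K$, all $N\ge K$ and all $\Lambda\in[1,\infty]$, we have $\log\rho(N,K,\Lambda)\ge y_J-7$.*

*Proof.* Let $J'=\min\{J+1,J_0\}$, so that $y_{J'}\ge y_J-1$. Since $h_1=1$ and $h_j$ is nonincreasing, we can give each user a type $t_n\in\{1,\dots,J'\}$ such that
$$|\{n:t_n\ge j\}|=\lceil h_jN\rceil,\qquad1\le j\le J'.$$
Attach the users evenly to the side channels, with at most $\lceil N/(K-1)\rceil\le2N/K$ on each. Every user has utility $1$ on the hub. On its own side channel it has utility $e^{-t_n}$ if $t_n<J_0$. All remaining utilities are zero.

*The cooperative value.* Place the users of type $J_0$, if any, on the hub, and all others on their side channels. In both cases
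$$a_n(\sigma_n)-\log N_\sigma(\sigma_n)\ge T-t_n-\log(2N),$$
where for type $J_0$ we use $J_0\ge T$. By (3), the average type is at most $1+T-y_{J'}+J'/N\le2+T-y_{J'}$. Lemma 1 gives
$$S^*\ge y_{J'}-3-\log(2N).\tag{9}$$

*The equilibrium value.* Consider any $\mathbf P$ and any NEP for it with loads at most $\Lambda$. Let the hub have $m$ users and load $L$. By (2), a user off the hub is on its own side channel and satisfies $t_n\le L$ and $t_n<J_0$. Put
$$j=\min\{\lfloor L\rfloor+1,J_0\},\qquad\lambda=\min\{L,J_0\}.$$
Then $j\le J'$ and $j-1\le\lambda\le j$, and every user with $t_n\ge j$ is on the hub. Lemma 2 with $s=1$ shows that $h_j\ge y_{J_0}/T\to1/e$, so $m\ge2$ for large $K$.

By (1), the inequality $e^w-1\le we^w$, and concavity of the logarithm, the log rates on the hub sum to at most $m\log(L/m)-(m-1)L$. This expression is nonincreasing for $L\ge2$, so we may replace $L$ by $\lambda$. Since $\lambda\le N$,
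$$\sum_{\text{hub}}\log R_n\le m(\log j-j+1)-m\log m+N.$$
By Lemma 1 and convexity of $x\log x$,
$$\sum_{\text{side}}\log R_n\le\sum_{\text{side}}(T-t_n)-(N-m)\log(N-m).$$
Also $m\log m+(N-m)\log(N-m)\ge N\log(N/2)$. Adding the two bounds gives
$$S\le2-\log(N/2)+\frac1N\Big[\sum_{\text{hub}}(T-j-d_j)+\sum_{\text{side}}(T-t_n)\Big].$$

The term of user $n$ in the bracket is at most
$$T-\min\{t_n,j\}-d_j\mathbf 1\{t_n\ge j\}.$$
Indeed, equality holds unless $t_n<j$ and the user is on the hub, and in that case $T-j-d_j\le T-t_n$. By (3), the average of these upper bounds is at most
$$T-\sum_{i\le j}h_i-d_jh_j=T-(1+T-y_j)-y_j=-1,$$
whatever the value of $j$. Thus $S\le1-\log(N/2)$. With (9), we obtain
$$S^*-S\ge y_{J'}-4-2\log2\ge y_J-7.\qquad∎$$

*Proof of Theorem 1.* Combine Corollary 1, Theorem 4 and Lemma 2. For the finitely many $K$ not covered by Theorem 4, use $\rho\ge1$. ∎

**Remark 1.** Theorem 4 bounds the best NEP, so the order in Corollary 2 for $N\ge K\log K$ is also optimal.

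## VI. Homogeneous Networks

In [2], and in the parallel updating algorithm of [1] with exact estimates, all users have the same transmission probability. Let $\rho_{\rm hom}(N,K)$ be defined as $\rho(N,K,\infty)$ with the restriction $P_1=\dots=P_N$. The common value may still depend on $\mathbf U$.

**Theorem 5.** *For $N\ge K\ge3$, $\rho_{\rm hom}(N,K)=\Theta(K/\log^2K)$.*

*Proof.* For the lower bound, let $m=\lceil N/T\rceil\ge2$ users have utility $1$ on the hub only. Attach the others evenly to the side channels, each with utility $1$ on its own side channel only. By Lemma 1,
$$S^*\ge(1-m/N)(T-\log2)-\log N-1=T-\log N-O(1).$$
For any common weight $w$, the unique NEP has
$$S\le\log w-\frac{w\,m(m-1)}N\le\log\frac N{m(m-1)}\le\log\frac{2T^2}N .$$
Hence $S^*-S\ge T-2\log T-O(1)$.

For the upper bound, fix $\mathbf U$ and let $\hat S$ be the supremum of $S$ over all common weights and their NEPs. Put
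$$G(\sigma)=\frac1N\sum_k\binom{N_\sigma(k)}2,\qquad V(w)=\max_\sigma\,[A(\sigma)-wG(\sigma)].$$
A maximizer satisfies (2) for the common weight $w$, and its mean log rate is $\log(1-e^{-w})+A-2wG$. The function $V$ is continuous and piecewise linear, and away from its breakpoints $(wV(w))'=A-2wG$. So, for all but finitely many $w\in(0,1]$,
$$\hat S\ge\log w-1+(wV(w))'.$$
Averaging over $(0,v]$ gives $\hat S\ge\log v-2+V(v)$ for $0<v\le1$.

Let $\mu_k=N_{\sigma^*}(k)/N$, $q=(\sum_k\mu_k^2)^{1/2}$ and $\kappa=\sum_k\mu_k\log(K\mu_k)\ge0$. Take $v=1/(Nq^2)\le1$, for which $V(v)\ge A(\sigma^*)-1/2$. Since $F(\sigma^*)=A(\sigma^*)-\log N+T-\kappa$, Lemma 1 gives
$$S^*-\hat S\le T+2\log q-\kappa+5/2.$$
This suffices if $q\le1/T$ or if $K$ is bounded.

Otherwise, consider the channels with $\mu_k>q^2/2$. They contribute at least $q^2/2$ to $\sum_k\mu_k^2$, so their total mass is at least $q/\sqrt2$. For large $K$, each of them has $\log(K\mu_k)\ge T/\sqrt2$. Every other term of $\kappa$ is at least $-1/K$. Thus $\kappa\ge qT/2-1$, and
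$$2\log q-\kappa\le-2\log T+\max_{x>0}(2\log x-x/2)+1=-2\log T+O(1).\qquad∎$$

## VII. Individual Rate Demands

A guarantee on the geometric mean allows some users to lose much more than others. We now require the same guarantee for every user.

**Definition 3.** Let $\beta(K)$ be the infimum of all $\beta>0$ with the following property. For every $N\ge K$, every $\mathbf U$ and every operating point $(\mathbf P^\circ,\sigma^\circ)$ with positive rates $R_n^\circ$, some $\mathbf P$ has a NEP with $R_n\ge R_n^\circ/\beta$ for all $n$.

**Theorem 6.** *As $K\to\infty$, $\beta(K)=(2+o(1))K/\log^2K$.*

*Proof.* Fix $\eta\in(0,1)$. All $o(1)$ terms below are uniform in $N$ and $\mathbf U$.

*Upper bound.* Put $\beta=(2+\eta)K/T^2$, $\delta=1/T$ and $\bar\lambda=\log(\delta\beta)=(1-o(1))T$. We first choose target loads, then assign the users, and then deal with empty channels.

For $\lambda\in[\delta,\bar\lambda]^K$, define
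$$g_n(\lambda)=\max_ku_n(k)e^{-\lambda_k},\qquad c_n(\lambda)=\frac{R^\circ_n}{\beta g_n(\lambda)},$$
and let $B_n$ be the set of channels that attain the maximum. Successful transmissions on one channel are disjoint events, so $\sum_{n:\sigma^\circ_n=k}R^\circ_n/u_n(k)\le1$. Bounding $g_n$ below by its term for channel $\sigma_n^\circ$ gives
$$c_n\le e^{\bar\lambda}/\beta=\delta,\qquad\beta\sum_nc_n\le\sum_ke^{\lambda_k}.\tag{10}$$

Choose $\lambda$ in this box to minimize the continuous function
$$\Gamma(\lambda)=\frac12\sum_k(\lambda_k-\delta)^2-\sum_nc_n(\lambda).$$
Then $\Gamma(\lambda)\le\Gamma(\delta,\dots,\delta)\le0$. By (10), $\sum_k\varphi(\lambda_k)\ge0$, where $\varphi(x)=e^x-\frac\beta2(x-\delta)^2$. On $[\delta,\bar\lambda]$ we have $\varphi''\le-(1-\delta)\beta$, and hence
$$\varphi(x)\le e^\delta+\frac{e^{2\delta}}{2(1-\delta)\beta}=1+o(1).$$
On the other hand, $\varphi(\bar\lambda)=-(1+\eta/2+o(1))K$. So for large $K$ no coordinate of $\lambda$ equals $\bar\lambda$.

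We may therefore increase $\lambda_k$ by a small $t>0$ on any set $X$ of channels. This multiplies $c_n$ by $e^t$ if $B_n\subseteq X$ and leaves it unchanged otherwise. Minimality gives
$$\sum_{n:B_n\subseteq X}c_n\le\sum_{k\in X}(\lambda_k-\delta)\qquad\text{for all }X.$$
By the max-flow min-cut theorem, each $c_n$ can be split among the channels of $B_n$ so that channel $k$ receives at most $\lambda_k-\delta$.

We round this splitting as in [13]. Shift flow around cycles until its support is a forest, and root each tree at a channel. Assign each unsplit user to its channel, and each split user to one of its child channels. Each channel receives at most one split user. By (10), the resulting assignment satisfies $\sigma_n\in B_n$ and $\sum_{n:\sigma_n=k}c_n\le\lambda_k$.

An empty channel has load $0$ rather than $\lambda_k$, so it may attract users. Give each user the value $\nu_n=g_n$. While some empty channel $l$ and some user $n$ satisfy $u_n(l)>\nu_n$, move $n$ to $l$ and set $\nu_n=u_n(l)$. This process stops, because values increase within a finite set. At the end, each moved user is alone on its channel.

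Give each moved user the weight $\bar\lambda$, so that $P_n\ge\delta\ge c_n$ for large $K$. On every other occupied channel $k$, choose weights $w_n\ge c_n$ with sum $\lambda_k$. Every occupied channel $k$ now has load at least $\lambda_k$.

User $n$ has rate at least $P_n\nu_n$. Switching to an occupied channel gives it at most $P_ng_n\le P_n\nu_n$, and switching to an empty one gives at most $P_n\nu_n$. So the assignment is a NEP. An unmoved user has $R_n\ge w_ng_n$ by (1), and a moved user has $R_n=P_n\nu_n$. In both cases $R_n\ge c_ng_n=R_n^\circ/\beta$.

*Lower bound.* Put $\beta=(2-\eta)K/T^2$ and $T'=T+\sqrt T$. Take $m=K^2$ users with utility $1$ on the hub. For $n=1,\dots,K-1$, add a user with utility $1$ on side channel $n$ and utility $e^{t_n}$ on the hub, where $t_n=T'\sqrt{n/K}$. All other utilities are zero.

At the target point, the first $m$ users share the hub with probability $1/m$, and each has rate at least $1/(em)$. Each remaining user transmits on its side channel with probability, and hence rate, $1-1/K$.

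Suppose that a NEP gives every user at least $1/\beta$ of its target, and let $L$ be the load of the hub. One of the first $m$ users has weight at most $L/m$. By (1), this forces
$$Le^{-L(1-1/m)}\ge\frac1{e\beta}\ge\frac{T^2}{2eK}.$$
For large $K$ and $L\ge T$, the left side is at most $2T/K$. Hence $L<T$.

By (2), every user with $t_n>L$ is on the hub. By (1), its weight satisfies
$$w_n\ge\log\Big(1+\frac{(1-1/K)e^{L-t_n}}\beta\Big)\ge(1-o(1))\frac{e^{L-t_n}}\beta .$$
Comparing a decreasing sum with an integral gives, uniformly in $0\le L<T$,
$$\sum_{n:t_n>L}e^{L-t_n}\ge\frac{2K}{T'^2}\int_L^{T'}te^{L-t}\,dt-1\ge(2-o(1))\frac K{T^2}(L+1).$$
Therefore $L\ge\frac{2-o(1)}{2-\eta}(L+1)>L$ for large $K$, a contradiction. Since $\eta$ is arbitrary, the theorem follows. ∎

**Remark 2.** The target in the lower bound is the NBS rate vector, up to the factor $1-1/K$. Indeed, $e^{t_n}\le m$, so moving side users to the hub under equal sharing lowers their rates and those of the hub users. The exponent $1/e$ of Theorem 1 therefore cannot be guaranteed user by user, even for the NBS rates.

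## VIII. Conclusion

We studied how well transmission probabilities alone can steer selfish channel selection in multichannel ALOHA networks. With optimal individual probabilities, the worst-case loss in geometric mean rate at the best NEP is $\Theta((K/\log K)^{1/e})$. It rises to $\Theta(K)$ if idle probabilities must be at least $e^{-1}$, and to $\Theta(K/\log^2K)$ under a common probability. When every user must be protected separately, the worst-case loss is $(2+o(1))K/\log^2K$.

These results describe growth in $K$, and the constants in Theorems 2–5 have not been optimized. For $K\le N<K\log K$, our bounds on the guarantee attainable at every NEP have the same exponent $1/e$ but differ by up to a factor of order $\log K$. We also assumed that the manager knows the utilities. The case in which users may misreport them remains open.

## References

[1] K. Cohen and A. Leshem, "Distributed game theoretic optimization and management of multichannel ALOHA networks," arXiv:1312.7513, 2013; *IEEE/ACM Trans. Netw.*, 2016.

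[2] K. Cohen, A. Leshem, and E. Zehavi, "Game theoretic aspects of the multi-channel ALOHA protocol in cognitive radio networks," *IEEE J. Sel. Areas Commun.*, 2013.

[3] M. Mavronicolas, I. Milchtaich, B. Monien, and K. Tiemann, "Congestion games with player-specific constants," in *Proc. MFCS*, 2007, pp. 633–644.

[4] K. Cohen, A. Nedić, and R. Srikant, "Distributed learning algorithms for spectrum sharing in spatial random access wireless networks," *IEEE Trans. Autom. Control*, 2017; arXiv:1507.05664.

[5] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957, 2017.

[6] L. M. Law, J. Huang, and M. Liu, "Price of anarchy of wireless congestion games," technical report, Chinese University of Hong Kong.

[7] I. Menache and N. Shimkin, "Fixed-rate equilibrium in wireless collision channels," in *Proc. NET-COOP*, 2007.

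[8] R. Cole, Y. Dodis, and T. Roughgarden, "How much can taxes help selfish routing?" *J. Comput. Syst. Sci.*, 2006.

[9] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *Proc. STOC*, 2008.

[10] D. Fotakis, D. Tsipras, C. Tzamos, and E. Zampetakis, "Efficient money burning in general domains," *Theory Comput. Syst.*, 2016.

[11] T. Ezra, D. Schoepflin, and A. Shaulker, "Optimal mechanisms for consumer surplus maximization," arXiv:2402.16972, 2024.

[12] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, 1973.

[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, 1990.
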